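# How Fast Mutual Information Can Grow with the Weights of a Dropout Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous dropout is known to make the mutual information (MI) between input and representation finite in networks with analytic activations. We determine how far this guarantee can be made quantitative. Fix a fully connected architecture with $L$ hidden layers and smallest width $k$ (input and output included), and an input with bounded density on a cube. Under Gaussian dropout with standard deviation $\sigma\le1$, the largest MI over weights bounded by a large $B$ is $k\log(B^\alpha/\sigma)+O(1)$. Here $\alpha=1$ for logistic and tanh units, $\alpha=L$ for softplus, SiLU and Mish, and $\alpha=2L$ for GELU. The additive constant is independent of $B$ and $\sigma$, but it is not explicit. The main step limits the effect of cancellations between neurons, uniformly in the weights. Analyticity alone yields no rate: with an analytic activation arbitrarily close to the logistic function, two neurons exceed any prescribed function of $B$. We also compute the rate at which MI diverges under a rescaling of the weights along which the neural collapse statistic converges.

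## 1 Introduction

Information-theoretic studies of deep learning compare networks by the MI between an input $X$ and a representation $Z$. In deterministic networks with continuous inputs this quantity is typically infinite [3], so some noise is needed. Adilova, Petzka, Fischer and Geiger [1] proved that continuous dropout suffices when the activations are real analytic and the input has a bounded density with compact support. They then compared MI with geometric compression across many trained models.

Such a comparison concerns the size of MI, and the theorem gives no bound on that size. Its proof applies the Łojasiewicz inequality to one fixed network, with constants that depend on the weights in an unknown way.

A single neuron shows what to expect. Multiplicative noise of strength $\sigma$ perturbs the logarithm of an activation by about $\sigma$, however small the activation is. For $x\in[0,1]$, the logarithm of $|\mathrm{GELU}(-B(1+x))|$ sweeps an interval of length about $B^2$. This neuron looks switched off, yet it transmits about $\log(B^2/\sigma)$ nats.

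The difficulty is to decide whether a network can do better. A linear layer can subtract almost equal activations and expose a remainder far smaller than any of them. The logarithm of that remainder might vary much faster than the logarithm of any single neuron. We show that this is impossible for the standard activations and possible for analytic ones in general.

Throughout, the architecture is fixed and the input has a bounded density on a cube. Our contributions are:

1. We prove an upper bound on MI, uniform in the weights, for networks built from semialgebraic operations, $\exp$, $\log$ and the Gaussian distribution function (Theorem 1).
2. We match it by lower bounds for fully connected networks. This determines the worst-case MI up to an additive constant for seven standard activations (Theorem 2).
3. We show that under the hypotheses of [1], finiteness cannot be improved to any rate (Theorem 3).
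4. For smooth rectifiers and nondegenerate weights, we compute the growth of MI under a rescaling along which the neural collapse statistic converges (Theorem 4).

## 2 Related Work

**Mutual Information in Noisy Networks.** Goldfeld et al. [10] studied additive noise and linked MI to clustering. For continuous dropout, finiteness was proved for ReLU networks in [2] and for analytic activations in [1]. These two results are the closest to ours, and neither controls the dependence on the weights. The view that multiplicative noise transmits information through orders of magnitude is familiar from noncoherent fading channels [12]. Lemma 2 below is a routine version of it.

**Tame Geometry of Networks.** Standard networks are definable in o-minimal structures [5, 11], and Lezeau and Lotz [13] bound tubular neighbourhoods of the associated Pfaffian sets. Such results control how often a function oscillates. They do not control how quickly it decays, which we also need.

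**Small Values of Analytic Functions.** Uniform Łojasiewicz exponents are available in polynomially bounded structures [6], which exclude the unrestricted exponential. Rainer's effective Remez inequalities [16] depend on a lower bound for the size of the function. Gabrielov [9] bounds multiplicities of Pfaffian functions at a point. Nazarov's inequality for exponential sums [14] loses a factor governed by the real parts of the exponents, and our Proposition 1 has a similar form for nested exponentials. Its proof borrows the methods of Hardy fields [17] and of monotone valued differential fields [4]. We do not claim the individual field-theoretic steps as new.

## 3 Methodology

Let $X$ take values in $Q=[0,1]^n$ and have a density bounded by $M$, so that $M\ge1$. A network $f_\theta:Q\to\mathbb R^d$ with parameters $\theta$ produces the representation
$$Z=f_\theta(X)\circ D,\qquad D\sim\mathcal N(\mathbf 1,\sigma^2I),\qquad 0<\sigma\le1,$$
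where $\circ$ is the element-wise product and $D$ is independent of the data. Logarithms are natural, and $\Phi$ is the standard Gaussian distribution function. Positive constants $c,C$ may change from line to line.

### 3.1 Bounding MI Uniformly in the Weights

An *elementary network* is a finite acyclic computational graph whose sources are the coordinates of $x$ and $\theta$. Every other node applies $\exp$, $\log$, $\Phi$ or a fixed semialgebraic function to earlier nodes. Sums, products, quotients, square roots and maxima are semialgebraic. Hence convolutions, residual connections, layer normalization and softmax attention are all allowed.

Let $T(\theta)$ be one plus the supremum, over $x\in Q$, of

- $|u|$, for all arguments $u$ of $\exp$ nodes, and
- $u^2$, for all arguments $u$ of $\Phi$ nodes.

We call $\theta$ *admissible* if all nodes are defined on $Q$ and $T(\theta)<\infty$.

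**Theorem 1 (Uniform Upper Bound).** *For every elementary network there is a constant $C$, depending only on its graph, such that for all admissible $\theta$, all $\sigma\in(0,1]$ and all $X$ as above,*
$$I(X;Z)\le \dim f_\theta(Q)\cdot\log\frac{T(\theta)}{\sigma}+C(1+\log M).$$

**Proof sketch.** Up to a constant, MI equals the entropy of $(\log|f_j(X)|)_j$ quantized with step $\sigma$. The key estimate is
$$\big\|\nabla\log|f_j|(x)\big\|\le \frac{C\,T(\theta)}{\operatorname{dist}(x,S_\theta)},\tag{1}$$
where $S_\theta$ is an exceptional set of dimension less than $n$. We prove it by following a hypothetical family of counterexamples and showing that no node can be the first to violate the bound. A covering argument then counts the quantization cells. The full proof is in Appendix A.

**Remark.** The weights enter the main term only through $T(\theta)$ and the dimension. In a GELU transformer with layer normalization before each block and parameters bounded by $B\ge1$, the attention logits and squared GELU arguments are $O(B^4)$. The coefficient of $\log B$ is then at most $4d$, whatever the depth.

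### 3.2 Determining the Worst-Case Rate

Now consider fully connected networks
$$f_\theta=A_{L+1}\circ\varrho\circ A_L\circ\dots\circ\varrho\circ A_1,$$
where $\circ$ denotes composition, $A_\ell(z)=W_\ell z+b_\ell$, and the hidden widths are $w_1,\dots,w_L$ with $L\ge1$. Put $k=\min(n,w_1,\dots,w_L,d)$. Let $\mathcal I(B)$ be the supremum of $I(X;Z)$ over all weights and biases in $[-B,B]$.

We call $\varrho$ a *smooth rectifier of order* $\kappa\ge1$ if it is $C^1$ and has the following properties.

- **(R1)** It is computed by an elementary graph in which the quantities defining $T$ are $O(1+|t|^\kappa)$.
- **(R2)** $|\varrho(t)-\max(t,0)|\le Ce^{-c|t|}$, and $\varrho'(t)\to1$ as $t\to+\infty$.
- **(R3)** For all sufficiently negative $t$, $\varrho(t)\neq0$ and $c|t|^{\kappa-1}\le\varrho'(t)/\varrho(t)\le C|t|^{\kappa-1}$.

Softplus $\log(1+e^t)$, SiLU $t/(1+e^{-t})$ and Mish $t\tanh\log(1+e^t)$ have order 1, since each is built from $e^{\pm t}$ and has $\varrho'/\varrho\to1$ at $-\infty$. GELU $t\Phi(t)$ has order 2, by Mills' ratio. Its usual approximation $\frac t2\big(1+\tanh(\sqrt{2/\pi}\,(t+0.044715\,t^3))\big)$ has order 3.

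**Theorem 2 (Exact Growth Rate).** *Fix the depth, the widths, the activation and the law of $X$. There are $B_0$ and $C$ such that for all $B\ge B_0$ and $\sigma\in(0,1]$,*
$$\Big|\,\mathcal I(B)-k\log\frac{B^\alpha}{\sigma}\,\Big|\le C,$$
*where $\alpha=1$ for logistic and tanh units and $\alpha=\kappa L$ for a smooth rectifier of order $\kappa$. In particular:*

| Activation | $\alpha$ |
|---|---|
| logistic, tanh | $1$ |
| softplus, SiLU, Mish | $L$ |
| GELU | $2L$ |
| tanh approximation of GELU | $3L$ |

*For the Gompertz linear unit $\varrho(t)=t\exp(-e^{-t})$ of [7], we have instead*
$$cB^L\le\mathcal I(B)-k\log(1/\sigma)\le CB^L.$$

The upper bounds follow from Theorem 1. The lower bounds use $k$ parallel chains of neurons, each ending far out in the negative tail of the activation. The proof is in Appendix B.

## 4 Examples

### 4.1 Analytic Activations Admit No Rate

One might expect Theorem 2 to follow from the tails of the activation alone. The next example has the tails of the logistic function $\operatorname{sig}(t)=1/(1+e^{-t})$ and satisfies the hypotheses of [1].

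**Theorem 3 (No Rate under Analyticity).** *Let $\omega:[1,\infty)\to\mathbb R$ be nondecreasing and let $0<\eta<1/4$. There is a real analytic, strictly increasing $\varrho:\mathbb R\to(0,1)$ with*
$$|\varrho(t)-\operatorname{sig}(t)|+|\varrho'(t)-\operatorname{sig}'(t)|\le\eta(1+|t|)e^{-t^2}$$
*and the following property. For $X$ uniform on $[0,1]$, the network with two hidden neurons and one output has $\mathcal I(B)\ge\omega(B)$ for all $B\ge1$ and $\sigma\in(0,1]$.*

With the logistic function itself, the same architecture gives $\log(B/\sigma)+O(1)$. The construction, in Appendix B, uses the two neurons to cancel the logistic part exactly.

### 4.2 MI Can Diverge While Neural Collapse Converges

Growth of the order found in Theorem 2 does not require specially designed weights. Take a smooth rectifier of order $\kappa$ and apply dropout directly to the last hidden layer. Fix weights $(W_\ell,b_\ell)_{\ell\le L}$, and let $Z_B$ be the representation obtained with $(BW_\ell,B^\ell b_\ell)$. For a network without biases, this multiplies all weights by $B$.

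Let $a_\ell(x)$ be the pre-activations of the ReLU network with the original weights. Let $r(x)$ be the rank of the Jacobian of those coordinates of $a_L$ that are negative at $x$.

Suppose $X$ carries a label $Y$ from a finite set of classes of positive probability. The neural collapse [15] statistic $\mathrm{NC}$ used in [1] is a fixed multiple of
$$\sum_{i<j}\frac{\mathrm{Var}_i+\mathrm{Var}_j}{\|\mu_i-\mu_j\|^2}.$$
Here we take $\mu_i$ and $\mathrm{Var}_i$ to be the population mean and total variance of the representation in class $i$.

**Theorem 4 (Rate under Rescaling).** *Fix $\sigma$, and suppose that almost surely no coordinate of any $a_\ell(X)$ is zero. Then*
$$\lim_{B\to\infty}\frac{I(X;Z_B)}{\log B}=\lim_{B\to\infty}\frac{I(X;Z_B\mid Y)}{\log B}=\kappa L\;\mathbb E[r(X)].$$
*If the ReLU representation $\max(a_L(X),0)\circ D$ has distinct class means, then $\mathrm{NC}(Z_B)$ converges to its $\mathrm{NC}$.*

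For one hidden layer with linearly independent weight rows, $r(x)$ is the number of inactive neurons. The neurons that contribute nothing to the limiting geometry thus determine the growth of MI. The proof is in Appendix B.

## 5 Discussion and Conclusion

For general analytic activations, the finiteness theorem of [1] cannot be sharpened to any bound in terms of the weights. For the standard smooth activations it can, and Theorem 2 gives the best possible bound up to an additive constant. The rate distinguishes functions that are normally used interchangeably, such as GELU and its tanh approximation. Theorem 4 gives a rigorous mechanism by which MI and class-wise clustering separate, in line with the observations in [1].

Two limitations remain. First, the constant in Theorem 1 comes from an argument by contradiction, and we do not bound it in terms of the network size. Second, like the earlier finiteness theorems, our results concern exact real arithmetic. The growing part of the information is stored in extremely small activations, which floating-point underflow would erase. We make no claim about what a given estimator measures in a trained model.

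## Appendix A: Proof of Theorem 1

The real field expanded by $\exp$ and $\Phi$ is o-minimal, because both functions are Pfaffian [18]. "Definable" refers to this structure, with real parameters. All nodes, the set of admissible parameters and the function $T$ are definable. We use the following standard facts [8].

- A definable function of one variable is piecewise monotone and $C^1$.
- Finitely many definable sets and functions admit a common finite decomposition into cells on which the functions are $C^2$.
- A definable family of nonempty sets has a definable selection.
- The number of connected components is bounded within a definable family.
- Dimension varies definably in families, is additive along fibres, and does not increase under definable maps.

### A.1 Cancellations Do Not Speed Up Decay

**Proposition 1.** *Let $f$ be one output of an elementary network. There is $C$ with the following property. Let $\theta$ be admissible, let $x^0,x^1\in Q$, and suppose that $F(t)=f_\theta(x^0+t(x^1-x^0))$ is $C^1$ and nowhere zero on $(0,1)$. Then*
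$$\inf_{0<t<1}|F'(t)/F(t)|\le C\,T(\theta).$$

*Proof.* Suppose not. By definable selection there are definable functions $\theta(s),x^0(s),x^1(s)$ of $s\ge1$ such that
$$|\partial_tF(s,t)|>s\,T(\theta(s))\,|F(s,t)|>0\qquad\text{for all }t\in(0,1).\tag{2}$$
Every node is now a definable function of $(s,t)$.

**Step 1: a field of germs.** A property holds *eventually* if it holds on a set $\{0<t<t_0,\ s>\psi(t)\}$ with $\psi$ continuous and definable. By cell decomposition, each definable property or its negation holds eventually, and each definable function is eventually $C^2$.

Identify definable functions that agree eventually. The classes form an ordered field $\mathcal H$ with derivation $h'=\partial_th$. This field is real closed, since roots of polynomials can be selected definably.

For $h\in\mathcal H$ and small $t$, the limit $h_\infty(t)=\lim_{s\to\infty}h(s,t)$ exists in $[-\infty,\infty]$ and is definable in $t$. For all small $t$ it is therefore zero throughout, finite and nonzero throughout, or infinite throughout. We write $h\prec1$, $h\asymp1$ or $h\succ1$ accordingly, and $h\preceq1$ in the first two cases. Relations such as $g\preceq h$ refer to $g/h$. We claim that
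$$h\prec1\ \Rightarrow\ h'\prec1,\qquad\qquad h\preceq1\ \Rightarrow\ h'\preceq1.\tag{3}$$

Suppose $h\prec1$ but $h'\not\prec1$. Then eventually $|h'|\ge\gamma(t)$ for a positive continuous function $\gamma$. Fix a compact interval $[t_1,t_2]$ of small positive values of $t$. For all large $s$, the mean value theorem gives
$$|h(s,t_2)-h(s,t_1)|\ge(t_2-t_1)\min_{[t_1,t_2]}\gamma.$$
This contradicts $h_\infty=0$. For the second implication, apply the first to $h-h_\infty$, and note that $h_\infty'$ depends only on $t$.

**Step 2: slow elements.** Regard $T=T(\theta(s))$ as an element of $\mathcal H$, so that $T\ge1$ and $T'=0$. Call $h$ *slow* if $h=0$ or $h'/h\preceq T$. Products and quotients of slow elements are slow, and $h$ is slow whenever a positive power of it is. By (3), every $u\asymp1$ is slow. Hence, if $g\asymp h$ and $h$ is slow, then $g$ is slow.

The central observation is:

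> $(*)$ If $h'=ph+q$ with $p\preceq T$ and $q$ slow, then $h$ is slow.

Indeed, suppose $h\ne0$ and $h'/h\succ T$. Then $ph\prec h'$, so $h'\asymp q$, and $h'$ is slow and nonzero. Put $v=h/h'$. We have $Tv\prec1$, hence $v\prec1$, and $v'\prec1$ by (3). On the other hand,
$$v'=1-v\,\frac{h''}{h'},\qquad v\,\frac{h''}{h'}\preceq Tv\prec1.$$
This gives $v'\asymp1$, a contradiction.

**Step 3: extending fields.** Call a subfield $\mathcal F\subseteq\mathcal H$ *good* if it contains $\mathbb R$, is real closed, is closed under the derivation, and consists of slow elements. We claim:

> If $\mathcal F$ is good and $y'=py+q$ with $p,q\in\mathcal F$ and $p\preceq T$, then some good field contains $\mathcal F$ and $y$.

For $a\in\mathcal F$ we have
$$(y-a)'=p(y-a)+(pa+q-a').$$
The last bracket lies in $\mathcal F$, so $y-a$ is slow by $(*)$. For $b\in\mathcal F\setminus\{0\}$, the element $(y-a)^2+b^2\asymp\max\{(y-a)^2,b^2\}$ is then slow too. Every polynomial over a real closed field is a product of a constant and factors of these two types. Thus all elements of $\mathcal F(y)$ are slow. The field $\mathcal F(y)$ is also closed under the derivation.

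Let $\mathcal F^*$ consist of the elements of $\mathcal H$ that are algebraic over $\mathcal F(y)$. It is real closed. Differentiating minimal polynomials shows that it is closed under the derivation. Let $0\ne h\in\mathcal F^*$ satisfy a nontrivial relation $\sum_ia_ih^i=0$ over $\mathcal F(y)$. No term can dominate all the others, so two nonzero terms are $\asymp$-equivalent. Hence $h^m\asymp a$ for some $m\ge1$ and some nonzero $a\in\mathcal F(y)$, and $h$ is slow. So $\mathcal F^*$ is good.

**Step 4: passing through the network.** The classes of functions of $s$ alone form a good field, which contains the coordinates of $\theta,x^0,x^1$. Adjoin $t$, using $t'=1$. The resulting good field contains all source nodes. Now take the other nodes in order, assuming that their arguments lie in a good field $\mathcal F$.

- A semialgebraic node already lies in $\mathcal F$. By Tarski's transfer principle, the quantifier-free formula for its graph defines a function over both $\mathcal F$ and $\mathcal H$.
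- For $y=\log g$, we have $y'=g'/g\in\mathcal F$, so Step 3 applies with $p=0$.
- For $y=e^g$, we have $y'=g'y$. Since $|g/T|\le1$ and $T'=0$, (3) gives $g'\preceq T$. So Step 3 applies with $q=0$.
- For $y=\Phi(g)$, first adjoin $e^{-g^2/2}$ as in the previous case, using $g^2\le T$. Then $y'=g'e^{-g^2/2}/\sqrt{2\pi}$ lies in the enlarged field, and Step 3 applies with $p=0$.

Thus $F$ lies in a good field, so $F'/F\preceq T$. This contradicts (2). ∎

**Derivation of (1).** Let $U_\theta$ be the set of interior points of $Q$ with a neighbourhood on which the following hold:

- every output $f_j$ is $C^2$ and has constant sign in $\{-,0,+\}$;
- for every nonzero $f_j$, each $\partial_i^2\log|f_j|$ has constant sign in $\{-,0,+\}$.

Put $S_\theta=Q\setminus U_\theta$. These sets are closed, contain $\partial Q$, and form a definable family. They have dimension less than $n$ by cell decomposition.

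Let $x\in U_\theta$ with $f_j(x)\ne0$, and put $\delta(x)=\operatorname{dist}(x,S_\theta)$. On the segment $\{x+te_i:|t|<\delta(x)\}$, the function $\partial_i\log|f_j|$ is monotone. On one half of this segment its absolute value is therefore at least its absolute value at $x$. Proposition 1, applied to that half, gives $\delta(x)\,|\partial_i\log|f_j|(x)|\le CT(\theta)$. This proves (1).

### A.2 From Logarithmic Derivatives to Information

The first lemma is a standard covering estimate, cf. [19].

**Lemma 1.** *For a definable family of subsets of $\mathbb R^m$ of dimension at most $j$, there is $C$ such that any member contained in a cube of side $R$ can be covered by $C(1+R/\varepsilon)^j$ cubes of side $\varepsilon$, for every $\varepsilon>0$.*

*Proof.* For $j=0$ the members have bounded cardinality. Let $j\ge1$ and let $A$ be a member. Only finitely many coordinate hyperplanes $\{z_i=\text{const}\}$ meet $A$ in dimension $j$. Choose a grid of mesh $\varepsilon$ that uses none of them.

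A grid cell meeting $A$ either contains a whole component of $A$ or meets $A$ on a grid hyperplane. There are $O(1)$ cells of the first kind. Only $O(1+R/\varepsilon)$ grid hyperplanes meet $A$. By induction, each of these sections meets $O((1+R/\varepsilon)^{j-1})$ cells. ∎

Put $\Lambda_j=\log|f_j|$, with $\Lambda_j=0$ where $f_j=0$. Define the discrete variable
$$V=\big(\operatorname{sign}f_j(X),\ \lfloor\Lambda_j(X)/\sigma\rfloor\big)_{j\le d}.$$

**Lemma 2.** *For any measurable $f$ and $\sigma\in(0,1]$, we have $H(V)-Cd\le I(X;Z)\le H(V)+Cd$, with an absolute constant $C$.*

*Proof.* We have $I(X;Z)\le H(V)+I(X;Z\mid V)$. Given $V$, discard the zero coordinates and divide each remaining $Z_j$ by $\operatorname{sign}(f_j)\,e^{\sigma\lfloor\Lambda_j/\sigma\rfloor}$. The result is $u_jD_j$, where $u_j\in[1,e^\sigma)$ is a function of $X$.

Given $V$, the second moment of $u_jD_j-1$ is at most $(e^\sigma-1)^2+e^{2\sigma}\sigma^2\le11\sigma^2$. Given $X$, these coordinates are independent Gaussians of variance at least $\sigma^2$. The Gaussian maximum entropy bound gives $I(X;Z\mid V)\le\frac d2\log11$.

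Conversely, $I(X;Z)\ge H(V)-H(V\mid Z)$. Almost surely, $Z$ reveals which $f_j$ vanish. For each other coordinate, $V_j$ is determined by $Z_j$, the sign of $D_j$, and the integer
$$N_j=\lfloor\sigma^{-1}\log|Z_j|\rfloor-\lfloor\Lambda_j/\sigma\rfloor,\qquad|N_j|\le1+\sigma^{-1}\big|\log|D_j|\big|.$$

On $\{|D_j-1|\le1/2\}$ we have $|\log D_j|\le2|D_j-1|$. The complementary event has probability at most $4\sigma^2$, and $\mathbb E\log^2|D_j|$ is bounded uniformly for $\sigma\le1$. By Cauchy–Schwarz, $\mathbb E\big|\log|D_j|\big|\le C\sigma$, so $\mathbb E|N_j|\le C$. An integer variable with bounded mean absolute value has bounded entropy. Hence $H(V\mid Z)\le Cd$. ∎

*Proof of Theorem 1.* Almost surely $X\in U_\theta$. Let $m$ be the least nonnegative integer with $2\sqrt n\,2^{-m}\le\delta(X)$. Let $K$ be the dyadic cube of side $2^{-m}$ that contains $X$.

By Lemma 1, $S_\theta$ is covered by $C2^{j(n-1)}$ cubes of side $2^{-j}$. Therefore
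$$\mathbb P(m>j)=\mathbb P\big(\delta(X)<2\sqrt n\,2^{-j}\big)\le CM2^{-j}.$$
Summing the minimum of this bound and $1$ over $j$ gives $\mathbb E m\le C(1+\log M)$. It follows that
$$H(K)\le H(m)+n\log2\cdot\mathbb Em\le C(1+\log M).$$

Every possible cube $K$ has distance at least $\operatorname{diam}K$ from $S_\theta$. So the signs of the outputs are constant on $K$, and by (1) the set $\Lambda(K)$ lies in a cube of side $CT(\theta)$. The sets $\Lambda(K)$ belong to one definable family, indexed by $\theta$ and by the corner and side of $K$. Their dimension is at most $k_\theta=\dim f_\theta(Q)\in\{0,\dots,n\}$.

By Lemma 1 with $\varepsilon=\sigma$, the variable $V$ takes at most $C(T(\theta)/\sigma)^{k_\theta}$ values given $K$. Thus
$$H(V)\le k_\theta\log\frac{T(\theta)}\sigma+C(1+\log M),\tag{4}$$
and Lemma 2 completes the proof. ∎

## Appendix B: Proofs of Theorems 2–4

The lower bounds share one observation. Suppose $f_j(x)=F(x_j)$ for $j\le k$, where $F$ is $C^1$, nowhere zero, and satisfies $|F'/F|\ge G$ on $[0,1]$. Each value of $V$ then confines $x_1,\dots,x_k$ to intervals of length at most $\sigma/G$, so it has probability at most $M(\sigma/G)^k$. By Lemma 2,
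$$I(X;Z)\ge k\log(G/\sigma)-\log M-Cd.\tag{5}$$

### B.1 Proof of Theorem 2

**Upper bounds.** The network factors through each of its layers, so $\dim f_\theta(Q)\le k$. For logistic and tanh units all pre-activations are $O(B)$, so $T=O(B)$. The other activations satisfy $|\varrho(t)|\le|t|+C$, so the pre-activations in layer $\ell$ are $O(B^\ell)$. This gives $T=O(B^{\kappa L})$ for smooth rectifiers, by (R1), and $T\le\exp(CB^L)$ for the Gompertz unit. Now apply Theorem 1.

**Lower bounds.** Use $k$ disjoint chains of neurons, one for each of $x_1,\dots,x_k$, and set all other parameters to zero. We describe one chain, with input $x\in[0,1]$.

For logistic and tanh units, let $v(x)$ be the $(L-1)$-fold iterate of $\varrho$ at $x$. Then $v\in[0,1]$ and $v'\ge c$. The last hidden layer and the output layer compute
$$F(x)=\varrho\big(-B(1+v(x))\big)-\varrho(-\infty).$$
As $t\to-\infty$, the logarithmic derivative of $\varrho(t)-\varrho(-\infty)$ tends to $1$ for the logistic function and to $2$ for tanh. So (5) applies with $G=cB$.

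For the remaining activations, put
$$u_1=B(1+x),\qquad u_{\ell+1}=B\varrho(u_\ell),\qquad F=\varrho(-u_L).$$
For large $t$ we have $\varrho(t)\ge t/2$ and $\varrho'(t)\ge1/2$. For large $B$, induction then shows that both $u_\ell$ and $u_\ell'$ are at least $2(B/2)^\ell$.

For a smooth rectifier, (R3) gives $|F'/F|\ge c\,u_L^{\kappa-1}u_L'\ge c'B^{\kappa L}$. For the Gompertz unit, $\varrho'(t)/\varrho(t)=e^{-t}+1/t$, so $|F'/F|\ge\exp(cB^L)$. In both cases (5) gives the claim. ∎

### B.2 Proof of Theorem 3

Let $C_0$ be the absolute constant in (5). Choose positive integers $n_1<n_2<\cdots$ with $n_m\log2\ge\omega(m+1)+C_0$. Define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(v)=1+\sum_{m\ge1}(2v/m)^{n_m}.$$
This series converges on all of $\mathbb C$. On $[0,\infty)$, the function $\Psi$ is convex and $\Psi(v)\ge v$. Taking the term $m=\lfloor B\rfloor$ shows that $\log\Psi'(B^2)\ge\omega(B)+C_0$ for $B\ge1$. Put
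$$\beta(t)=\frac\eta2\int_{t^2}^\infty e^{-\Psi(v)}\,dv,\qquad\varrho=\operatorname{sig}+\beta.$$

The function $\beta$ is analytic, even and positive. It satisfies $\beta(t)\le\frac\eta2e^{-t^2}$ and $|\beta'(t)|=\eta|t|e^{-\Psi(t^2)}\le\eta|t|e^{-t^2}$, which gives the stated closeness. Since $|t|e^{-t^2}\le e^{-|t|}$ and $\operatorname{sig}'(t)\ge e^{-|t|}/4$, we have $\varrho'>0$. The limits of $\varrho$ at $\mp\infty$ are $0$ and $1$.

Convexity of $\Psi$ gives $\beta(t)\le\frac\eta2e^{-\Psi(t^2)}/\Psi'(t^2)$. Hence $|\beta'(t)/\beta(t)|\ge2|t|\Psi'(t^2)$. With $u=B(1+x)$, the two-neuron network computes
$$F(x)=\varrho(u)+\varrho(-u)-1=2\beta(u).$$
So $|F'/F|\ge\Psi'(B^2)$ on $[0,1]$. Now (5), with $k=d=M=1$, gives $I(X;Z)\ge\omega(B)$. ∎

### B.3 Proof of Theorem 4

Let $g_\ell$ be the pre-activations of the rescaled network, so that $f=\varrho(g_L)$. Then $g_1=Ba_1$ and
$$g_{\ell+1}-B^{\ell+1}a_{\ell+1}=BW_{\ell+1}\big(\varrho(g_\ell)-\max(B^\ell a_\ell,0)\big).\tag{6}$$

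**Neural collapse.** By (R2) and (6), $g_\ell=B^\ell a_\ell+O(B^{\ell-1})$ uniformly on $Q$. Hence $B^{-L}f\to\max(a_L,0)$ uniformly. The class means and variances of $B^{-L}Z_B$ therefore converge to those of the ReLU representation. Since $\mathrm{NC}$ is invariant under scaling, it converges too. We also obtain $T=O(B^{\kappa L})$.

**Information.** Fix $\tau>0$, and let $E_\tau$ be the event that all coordinates of all $a_\ell(X)$ have absolute value at least $\tau$. By assumption, $\mathbb P(E_\tau)\to1$ as $\tau\to0$. Split $E_\tau$ into finitely many events according to the signs of these coordinates, and condition on one such event $E$ of positive probability. Constants may now depend on $\tau$ and $\sigma$.

On $E$, (R2) and (6) give $g_\ell=B^\ell a_\ell+O(e^{-cB})$ by induction. For large $B$ the signs of the outputs are constant on $E$. If $a_{L,j}>0$, then $\Lambda_j=L\log B+O(1)$, so $V_j$ takes $O(1)$ values.

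Let $a^-$ be the vector of negative coordinates of $a_L$. On $E$ it is an affine function of $x$ of some rank $r$, with entries in $[-C,-\tau]$. Put $\lambda=\log|\varrho|$. By (R3), each of these coordinates satisfies $\Lambda_j=\lambda(B^La_{L,j})+o(1)$ uniformly. Also by (R3),
$$cB^{\kappa L}|a-\tilde a|\le|\lambda(B^La)-\lambda(B^L\tilde a)|\le CB^{\kappa L}|a-\tilde a|\qquad\text{for }a,\tilde a\in[-C,-\tau].$$

The range of $a^-$ is covered by $O(B^{\kappa Lr})$ cubes of side $B^{-\kappa L}$, and each cube allows $O(1)$ values of $V$. Conversely, each value of $V$ confines $a^-$ to a cube of side $O(B^{-\kappa L})$. Because the density of $X$ is bounded, each value has conditional probability $O(B^{-\kappa Lr})$. Together these bounds give
$$H(V\mid E)=\kappa Lr\log B+O(1).$$

If $E_\tau^c$ has positive probability, the conditional density of $X$ on it is bounded. Then (4) gives $0\le H(V\mid E_\tau^c)\le n\kappa L\log B+O(1)$.

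Conditioning on this finite partition changes $H(V)$ by $O(1)$. By Lemma 2, every limit point of $I(X;Z_B)/\log B$ therefore lies within $n\kappa L\,\mathbb P(E_\tau^c)$ of $\kappa L\,\mathbb E[r(X)\mathbf 1_{E_\tau}]$. Letting $\tau\to0$ gives the first limit. The second follows from $I(X;Z_B\mid Y)=I(X;Z_B)-I(Y;Z_B)$ and $0\le I(Y;Z_B)\le H(Y)$. ∎
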